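# Inference of principal components with heavy-tailed prior information: polynomial-time recovery beyond the spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inference of the component of the Gaussian spiked covariance model is considered, at a fixed ratio $r$ between the dimension and the number of samples. The entries of the component are, up to normalization, independent copies of a centered variable $U$ of finite variance. The law of $U$ is known and does not depend on the dimension, and the limit $\kappa=\lim_{x\to\infty}x^4\,\mathbb P(|U|>x)/\log x\in[0,\infty]$ is assumed to exist. We prove that a positive overlap is reached in polynomial time, with probability arbitrarily close to one, for all $r<r_c(1+\kappa/4)$, where $r_c$ is the spectral threshold. For power-law tails with exponent strictly between 2 and 4, recovery is therefore possible at every noise level, and it takes time nearly linear in the size of the data. The overlap is arbitrarily close to the first positive fixed point of state evolution. The threshold is optimal among algorithms limited to a sublinear number of matrix-vector products, raw samples and bits of advice. It is an explicit function of the inverse participation ratio of the component.

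## I. Introduction

Suppose that the covariance matrix of $N$ Gaussian variables has one eigenvalue $\gamma\neq1$, with eigenvector $u$, and that $T\simeq N/r$ samples are available. The corresponding eigenvector of the sample covariance matrix is informative only when $r<r_c=(\gamma-1)^2$ [3], [4]. Motivated by contact prediction in proteins, Monasson [1] and Monasson and Villamaina [2] proposed to go beyond $r_c$ by using the knowledge that $u$, without being sparse, has large entries. They measured this property by the inverse participation ratio $\sum_iu_i^4$. The replica calculation of [1] is formulated for any entry-wise prior. That paper ends by asking in which part of the phase diagram the component can be recovered in polynomial time.

A widely accepted picture has since emerged for entries drawn from a fixed distribution. If the distribution has a nonzero mean, as in the nonnegative case [5], the constant vector is already informative. If it is centered, approximate message passing improves on the sample eigenvector below $r_c$ [6]–[8], and the Bayes estimator may succeed above $r_c$ [9], but efficient algorithms are expected to stop at $r_c$. Lower bounds for low-degree polynomials support this expectation for light-tailed priors [10]–[12]. The known exceptions are very sparse priors, which must depend on $N$ [13], [14].

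We show that this picture holds only under a condition on the tail, and that the inverse participation ratio is the quantity which decides. For centered entry-wise priors satisfying the tail regularity assumption (2) below, with known parameters, recovery is possible in polynomial time for all noise levels below

$$
r_a=(\gamma-1)^2\Big(1+\lim_{N\to\infty}\frac{2N}{\log^2N}\sum_iu_i^4\Big).\tag{1}
$$

A finite fourth moment gives $r_a=r_c$. A Student distribution with three degrees of freedom gives $r_a=\infty$, although any $o(N)$ entries then carry a vanishing fraction of the norm. All intermediate values occur. We also determine the overlap that is reached, and prove a matching obstruction for a class of algorithms that includes message passing, gradient iterations and our own procedure. We do not prove hardness for all polynomial-time algorithms.

The mechanism is a cascade from large entries to smaller ones. A vector with small squared overlap $q$ lets us observe every entry in Gaussian noise, at signal-to-noise ratio $s\simeq q\,r_c/r$. Used linearly, this observation has squared overlap $s$. The entries of $\sqrt N u$ above $2\sqrt{\log(1/s)/s}$ also stand out individually, and bring an additional $\kappa s/4$. Each round thus multiplies $q$ by $r_a/r$. The few largest entries provide a starting value of order $\sqrt{\log N/N}$. The difficulty is to run about $\log N$ rounds on the same data, at vanishing overlap, without losing a constant factor.

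The closest earlier work is that of Xu, Wang and Eldar [16], who grow the support of a sparse component from its largest entries. Their analysis singles out the profile in which the $k$-th largest squared entry decays as $k^{-1/2}$, which corresponds to tail exponent 4. Their guarantee holds up to constants and needs at least of the order of $N\log N$ samples for a dense vector, so it does not apply at fixed $r$. The enumeration of small seeds comes from [14], [15], and decoding by decreasing amplitude is familiar from superposition codes [17]. Our conditioning on adaptive products builds on [18], [19]. Optimality of message passing among first-order methods with a bounded number of iterations is proved in [20].

## II. Probabilistic framework

### A. Spiked covariance model

Let $\gamma>0$, $\gamma\ne1$, and $\theta=\gamma-1$. Given a unit vector $u\in\mathbb R^N$, the samples $x^1,\dots,x^T$ are independent with law $\mathcal N(0,I+\theta uu^{\top})$. We set $\hat{\mathbf C}=\frac1T\sum_tx^tx^{t\top}$ and let $N/T\to r\in(0,\infty)$. The case $\gamma<1$, which is the one relevant to protein contacts, is included.

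### B. Prior information over $u$

Fix $J\ge0$ nonzero numbers $d_1,\dots,d_J$ with $w=\sum_jd_j^2\le1$, and a centered variable $U$ of variance $1-w$. The vector $X\in\mathbb R^N$ has the *macroscopic* entries $\sqrt N d_j$ at $J$ unknown positions, and independent copies of $U$ elsewhere. We set $u=X/\|X\|$. Note that $\|X\|^2/N\to1$ in probability. The main case is $w=0$, while $w>0$ contains the large-entry model of [1].

Let $\bar\pi(x)=\mathbb P(|U|>x)$. When $w=0$ we assume that

$$
\kappa=\lim_{x\to\infty}\frac{x^4\,\bar\pi(x)}{\log x}\quad\text{exists in }[0,\infty].\tag{2}
$$

This covers every law with a finite fourth moment, and every power-law tail. When $w>0$ we put $\kappa=\infty$. In both cases we define

$$
r_a=r_c\,(1+\kappa/4).
$$

### C. Overlap equation and frugal algorithms

With $Z$ a standard Gaussian variable independent of $U$, let

$$
\psi(s)=w+\mathbb E\Big[\mathbb E\big[U\mid\sqrt s\,U+Z\big]^2\Big],\qquad
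\sigma(q)=\frac{\theta^2q}{r(1+\theta q)},\qquad F=\psi\circ\sigma .
$$

For $w=0$, $F$ is the usual state evolution map [6], [9]. The function $\psi$ is continuous on $(0,\infty)$, and strictly increasing if $w<1$ [9], [21]. With $\inf\emptyset=1$, define

$$
q_-=\inf\{q\in(0,1]:F(q)\le q\},\qquad q_+=\inf\{q\in(0,1]:F(q)<q\}.
$$

Both equal 1 if $w=1$. Otherwise $F(q)$ is strictly decreasing in $r$. Hence

$$
q_+(r')\le q_-(r)\le q_+(r)\qquad(r<r'),\tag{3}
$$

and $q_-=q_+$ for all but countably many $r$.

We call a randomized algorithm *frugal* if, for some $K=o(N)$, its output is computed from the following:

- the first $K$ samples;
- $K$ products $\hat{\mathbf C}v$, with adaptively chosen vectors $v$;
- $K$ bits of advice, which may depend arbitrarily on $u$, on all the data, and on the random choices of the algorithm.

Its computing power is unlimited. Lanczos, message passing, gradient and Langevin iterations with $o(N)$ steps are frugal. So is the best of $e^{o(N)}$ such runs, since the advice can name it.

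### D. Phase diagram

Running times count real arithmetic operations. Algorithms may contain finitely many constants that depend on $r$, $\gamma$, the prior and $\varepsilon$.

**Theorem 1.** *Consider the model above, with assumption (2) if $w=0$.*

*(a) Let $r<r_a$. Then $q_->0$, and for every $\varepsilon>0$ a polynomial-time algorithm outputs a unit vector $\xi$ with*

$$
\liminf_{N\to\infty}\mathbb P\big((\xi\cdot u)^2\ge q_--\varepsilon\big)\ge1-\varepsilon .
$$

*This algorithm is frugal. If $\kappa\in\{0,\infty\}$, the probability tends to one. If $0<\kappa<\infty$, the degree of the polynomial depends on $\varepsilon$ and on the model parameters. If $w=0$ and $\bar\pi(x)\ge x^{-\alpha}$ for some $\alpha<4$ and all large $x$, the time is $N^2(\log N)^{O(1)}$.*

*(b) For every $r$ and $\varepsilon>0$, the unit vector $\xi$ output by any frugal algorithm satisfies $\mathbb P\big((\xi\cdot u)^2>q_++\varepsilon\big)\to0$. If $r>r_a$, then $q_+=0$.*

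The form (1) of the threshold comes from the following fact.

**Proposition 1.** *$N\sum_iu_i^4/\log^2N\to\kappa/8$ in probability.*

*Proof.* Let $\kappa<\infty$ and $x_N^4=N\log^{3/2}N$. With probability $1-o(1)$ no $|X_i|$ exceeds $x_N$. Integration by parts gives $\mathbb E[U^4;|U|\le x_N]=(\kappa/8+o(1))\log^2N$. The empirical mean of the truncated $X_i^4$ has variance $O(\log^{7/2}N)$, so Chebyshev's inequality gives the claim. If $\kappa=\infty$ and $w=0$, then $|U|$ stochastically dominates variables with arbitrarily large finite $\kappa$. The case $w>0$ is immediate. ∎

Below, $C$ denotes constants that depend only on the model. We write $y_S$ for the vector $y$ with its entries outside $S$ set to zero.

## III. Calculation of the overlaps

### A. General decomposition of the sample covariance matrix

Let $W$ be the sum of $x^tx^{t\top}$ over $n$ of the samples, and condition on $X$. We choose orthonormal *queries* $v_1,v_2,\dots$, where $v_k$ depends on $Wv_1,\dots,Wv_{k-1}$ and on variables independent of $W$. To query an arbitrary vector means to append its normalized component orthogonal to the earlier queries, or any new direction if that component vanishes. Put

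$$
a_k=u\cdot v_k,\qquad q_k=\sum_{j\le k}a_j^2,\qquad Q_k=I-\sum_{j\le k}v_jv_j^\top,
$$

$$
\theta_k=\frac{\theta}{1+\theta q_k},\qquad\lambda_k=\frac{1+\theta q_k}{1+\theta q_{k-1}},\qquad\Sigma_k=Q_k+\theta_kQ_kuu^\top Q_k .
$$

Thus $q_k$ is the largest squared overlap in the span of the queries. On the range of $Q_k$, the eigenvalues of $\Sigma_k$ equal 1, except for one that lies between 1 and $\gamma$. A telescoping sum gives

$$
\sum_{j\le k}\lambda_j\theta_j^2a_j^2=r\,\sigma(q_k).\tag{4}
$$

Starting from $W_0=W$, define

$$
\rho_k=(v_k^\top W_{k-1}v_k)^{1/2},\qquad z_k=\frac{Q_kW_{k-1}v_k}{\rho_k},\qquad W_k=W_{k-1}-(\rho_kv_k+z_k)(\rho_kv_k+z_k)^\top .
$$

Knowing $(Wv_j)_{j\le k}$ is equivalent to knowing $(\rho_j,z_j)_{j\le k}$. The next lemma is an adaptive Bartlett decomposition; see [19] for the case without a spike.

**Lemma 1.** *Let $k<\min(n,N)$. Given the past, $\rho_k^2\sim\lambda_k\chi^2_{n-k+1}$. Given also $\rho_k$,*

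$$
z_k\sim\mathcal N(\beta_kQ_ku,\ \Sigma_k),\qquad\beta_k=\rho_k\theta_ka_k .
$$

*Proof.* Assume inductively that, given the past, $W_{k-1}$ has the law of $A^\top A$, where $A$ has $n-k+1$ independent $\mathcal N(0,\Sigma_{k-1})$ rows. The entries of $y=Av_k$ have variance $1+\theta_{k-1}a_k^2=\lambda_k$, and $\rho_k=\|y\|$. Since $\theta_{k-1}/\lambda_k=\theta_k$, Gaussian regression gives

$$
AQ_k=\theta_ka_k\,y\,(Q_ku)^\top+A',
$$

where $A'$ is independent of $y$ and has independent $\mathcal N(0,\Sigma_k)$ rows. Therefore $z_k=\beta_kQ_ku+A'^\top y/\rho_k$ and $W_k=A'^\top(I-yy^\top/\rho_k^2)A'$. Given $y$, these two are independent, and $W_k$ has the law required to continue the induction. ∎

On an enlarged probability space we can therefore write

$$
z_k=\beta_k\Big(u-\sum_{i\le k}a_iv_i\Big)+\Sigma_k^{1/2}g_k,\tag{5}
$$

where $g_k\sim\mathcal N(0,I_N)$ is independent of the past. The algorithm draws one more standard Gaussian vector $g_0$. Let $G_k$ be the matrix with columns $g_0,\dots,g_k$.

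### B. Case of vanishing overlap

We now combine the $z_j$ into one noisy observation of $X$. This requires the unknown $a_j$, which we estimate from a vanishing fraction of the data.

Let $\omega=\log\log N$ and $K=\lceil\log^3N\rceil$. From the first samples we set aside a block 0 of size $\lfloor T/\omega\rfloor$, and blocks $k=1,\dots,K$ of sizes $\lfloor T/(\omega k^2)\rfloor$. Their empirical covariance matrices are denoted by $\hat{\mathbf C}^{(k)}$. The other $n=(1-o(1))T$ samples form $W$. Block $k\ge1$ is not used until $v_1,\dots,v_k$ have been chosen. In the analysis, the first queries, called the *seed*, may depend on $X$ and on block 0.

After $k$ queries, and for a given $s>0$, we compute a vector $Y(k,s)$ as follows.

1. With $V=(v_1,\dots,v_k)$, form $R=(V^\top\hat{\mathbf C}^{(k)}V-I)/\theta$. Let $\hat a$ minimize $\|R-\hat a\hat a^\top\|_F$ over the unit ball. This is a $k\times k$ eigenvalue problem.
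2. Compute $\hat\beta_j$ from the formula for $\beta_j$, with $\hat a$ in place of $a=(a_1,\dots,a_k)$. Put $\hat c=\hat\beta/\|\hat\beta\|$ and
$$
Y^0=\sum_{j\le k}\hat c_j\Big(z_j+\hat\beta_j\sum_{i\le j}\hat a_iv_i\Big).
$$
3. With $\varphi=\min(1,\sqrt{sN}/\|\hat\beta\|)$, put $Y(k,s)=\varphi Y^0+\sqrt{1-\varphi^2}\,g_0$.

The current estimate is $\xi_k=V\hat a/\|\hat a\|$. If $\hat a=0$, both outputs are arbitrary.

**Lemma 2.** *With probability $1-o(1)$ the following holds, uniformly over $k\le K$ and $\omega^2k^3/\sqrt N\le s\le\sigma(q_k)$. For one choice of sign and some unit vector $c\in\mathbb R^{k+1}$,*

$$
\pm Y(k,s)=\zeta\sqrt s\,X+G_kc+e,\qquad\zeta=1+o(1),\qquad\|e\|\le Cs\sqrt N/\omega .\tag{6}
$$

*Moreover $(\xi_k\cdot u)^2=(1+o(1))q_k$.*

*Proof.* Block $k$ is independent of $V$, so $\mathbb E\|R-aa^\top\|_F^2\le C\omega k^4/N$. The matrix $\Sigma_j^{1/2}-I$ has bounded norm and rank at most $j+1$, and is independent of $g_j$. By Markov's inequality, outside an event of probability $O(1/\omega)$, we have for all $k\le K$

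$$
\|R-aa^\top\|_F\le\frac{\omega k^3}{\sqrt N},\qquad\sum_{j\le k}\|(\Sigma_j^{1/2}-I)g_j\|^2\le\omega^2k^4 .\tag{7}
$$

Chi-square concentration gives $\rho_j^2=(1+o(1))\lambda_jT$ for all $j\le K$. By (4), $\|\beta\|^2=(1+o(1))N\sigma(q_k)$.

Changing the sign of $\hat a$ only changes the signs of $Y^0$ and $\xi_k$, so we may assume $\hat a\cdot a\ge0$. Let $\Delta=\|\hat a-a\|$. Then

$$
\|\hat a\hat a^\top-aa^\top\|_F^2\ge\tfrac12\Delta^2\|\hat a+a\|^2\ge\tfrac14\Delta^2(\|\hat a\|+\|a\|)^2 .
$$

The minimality of $\hat a$ and (7) give

$$
\Delta\,(\|\hat a\|+\|a\|)\le4\omega k^3/\sqrt N\le4s/\omega .\tag{8}
$$

Since $s\le C\|a\|^2$, we get $\Delta\le C\|a\|/\omega$. This proves the claim on $\xi_k$.

The map $a\mapsto(\theta_ja_j)_j$ is $C$-Lipschitz on the unit ball. Hence $\|\hat\beta-\beta\|\le C\sqrt N\Delta\le C\|\beta\|/\omega$, and so $\varphi\,\hat c\cdot\beta=(1+o(1))\sqrt{sN}$. By (5),

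$$
Y^0-(\hat c\cdot\beta)u-\sum_j\hat c_jg_j=\sum_j\hat c_j(\Sigma_j^{1/2}-I)g_j+\sum_j\hat c_j\sum_{i\le j}(\hat\beta_j\hat a_i-\beta_ja_i)v_i .
$$

The first sum on the right has norm at most $\omega k^2$, by (7). The second has norm at most $\|\hat\beta-\beta\|\|\hat a\|+\|\beta\|\Delta\le Cs\sqrt N/\omega$, by (8). This proves (6). ∎

The vector $c$ depends on the noise. All our estimates will therefore be uniform in $c$.

### C. Case of finite overlap

**Lemma 3.** *Fix $\delta,\varepsilon>0$ and a deterministic $k\le K/2$. Suppose that the coordinate vectors of the macroscopic entries have been queried. A bounded number of further queries yields an estimate $\xi$ with*

$$
\mathbb P\big(q_k\ge\delta,\ (\xi\cdot u)^2<q_--\varepsilon\big)\to0 .
$$

*Proof.* If $w=1$, then $q_k=1$ and Lemma 2 suffices. Otherwise, suppose that $q_k\ge q$ for a constant $q>0$, and put $s=\sigma(q)$. Given $\varepsilon'>0$, approximate the conditional mean in $L^2$ by a bounded piecewise linear function $f$, so that

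$$
\frac{\big(\mathbb E\,Uf(\sqrt sU+Z)\big)^2}{\mathbb E\,f(\sqrt sU+Z)^2}\ge\psi(s)-w-\varepsilon' .
$$

Query both $f(Y(k,s))$ and $f(-Y(k,s))$, with $f$ applied entry-wise and the macroscopic coordinates set to zero.

Consider the averages of $X_if(y_i)$ and of $f(y_i)^2$ over the other coordinates. They are $O(N^{-1/2})$-Lipschitz functions of $y$. Take $y=\sqrt sX+G_kc$ with $c$ fixed. Given $X$, the averages deviate from their means by a constant amount only with exponentially small probability. These means converge to the two expectations above, by the law of large numbers. A net of size $e^{O(K)}$ and the bound $\|G_K\|\le2\sqrt N$ make the convergence uniform in $c$.

The remaining terms in (6) move $y$ by $o(\sqrt N)$. Therefore $q_{k+2}\ge F(q)-2\varepsilon'$, outside an event of probability $o(1)$.

On $[\delta,q_--\varepsilon/2]$, if this interval is not empty, $F(q)-q$ has a positive minimum, which we call $3\varepsilon'$. After a bounded number of steps, $q_k\ge q_--\varepsilon/2$. Output $\xi_k$. ∎

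## IV. Results below the threshold

It remains to reach some positive overlap $\delta$ whenever $r<r_a$.

### A. Warm-up: light tails and macroscopic entries

If $\kappa=0$, then $r<r_c$. By [4], an extreme eigenvalue of $W/n$ tends to $\gamma(1+r/\theta)$. This limit is above $(1+\sqrt r)^2$ when $\theta>0$. When $\theta<0$ we have $r<1$, and the limit is below $(1-\sqrt r)^2$. The corresponding extreme eigenvalue of the restriction of $W/n$ to $u^\perp$ tends to $(1\pm\sqrt r)^2$ [22].

Run $\lceil\log^2N\rceil$ steps of the shifted power method from $g_0$. The span of these queries contains a unit vector whose Rayleigh quotient is within $o(1)$ of the outlier. Since $\|W/n\|$ is bounded, this vector stays at a positive distance from $u^\perp$. Thus $q_k\ge\delta$.

If $w>0$, the $J$ coordinate vectors of the macroscopic entries form a seed with $q_J\to w$. There are at most $N^J$ candidates.

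### B. Cascade across scales

From now on $w=0$ and $\kappa>0$.

**Proposition 2.** *Let $r<r_a$ and $\varepsilon>0$. There are constants $A\ge1$ and $\bar s>0$ such that, outside an event of probability at most $\varepsilon+o(1)$, a seed $v_1$ with*

$$
\sigma(q_1)\ge s_0:=A\sqrt{\log N/N}
$$

*leads to $\sigma(q_k)\ge\bar s$ after $k=O(\log N)$ queries. If $\kappa=\infty$, the exceptional probability is $o(1)$.*

The proof occupies this subsection and the next two. We first fix a small $\eta>0$, then a small $\bar s$, and then a large $A$. Round $t=0,1,\dots$ is performed as long as $s_t=s_0(1+\eta)^t\le\bar s$. It starts with $k=2t+1$ queries and adds two. We must show that

$$
\sigma(q_k)\ge s_t\ \Longrightarrow\ \sigma(q_{k+2})\ge(1+\eta)s_t .\tag{9}
$$

Write

$$
s=s_t,\qquad\tau=2\sqrt{\log(1/s)},\qquad D=s\sqrt N,\qquad Y=Y(k,s).
$$

Since $D=A(1+\eta)^t\sqrt{\log N}$ and $\tau^2\le2\log N$, we have, for large $N$,

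$$
D\ge\omega^2k^3\ \text{ in every round},\qquad\sum_t\frac{\tau^2}{D^2}\le\frac{C_\eta}{A^2}.\tag{10}
$$

Thus Lemma 2 applies. The two new queries will be $Y$ and an odd function of $Y$, so the sign in (6) is irrelevant. We write $Y=\mu+\nu$, with $\mu=\zeta\sqrt sX$ and $\nu=G_kc+e$. Note that $u=\mu/\|\mu\|$ and $D^2/\|\mu\|^2=(1+o(1))s$.

Let $H=\{i:\sqrt s|X_i|>\eta\tau/2\}$. We claim that, with probability $1-o(1)$, in every round where $\sigma(q_k)\ge s$,

$$
\begin{aligned}
\|(|\nu|-\tau)_+\|&\le\eta^2D, &\qquad \|\nu_H\|&\le\sqrt{|H|}+\eta^2D,\\
|\nu\cdot u|&\le\eta^2D, & \|\nu\|&\le\sqrt N+\eta^2D .
\end{aligned}\tag{11}
$$

Given $X$, each left side has the form $\Phi(\nu)=\sup_y\{y\cdot\nu-p(y)\}$, where $y$ ranges over a fixed subset of the unit ball. For the first one $p(y)=\tau\|y\|_1$, and for the others $p=0$. For unit vectors $c,c'$,

$$
\|yc^\top-y'c'^\top\|_F^2=\|y-y'\|^2+(y\cdot y')\|c-c'\|^2\le\|y-y'\|^2+\|c-c'\|^2 .
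$$

The Sudakov–Fernique inequality for processes with equal means [23] then gives

$$
\mathbb E\sup_{\|c\|=1}\Phi(G_kc)\le\mathbb E\,\Phi(g_0)+\sqrt{k+1}.
$$

The supremum is a 1-Lipschitz function of $G_k$. It exceeds its mean by $\omega k$ with probability at most $e^{-\omega^2k^2/2}$, and these probabilities sum to $o(1)$. Also $\sqrt{k+1}+\omega k+\|e\|\le CD/\omega$.

Finally, $\mathbb E(|Z|-\tau)_+^2\le4\tau^{-3}e^{-\tau^2/2}=4\tau^{-3}s^2$. The four values of $\mathbb E\Phi(g_0)$ are thus at most $2\tau^{-3/2}D$, $\sqrt{|H|}$, $1$ and $\sqrt N$. This proves (11) for small $\bar s$.

### C. Inference with heavy tails: $\kappa=\infty$

We query $Y$ and the vector $f$ with entries $f_i=\operatorname{sign}(Y_i)(|Y_i|-\tau)_+$. For each $i$,

$$
f_i\mu_i\ge f_i^2-|f_i|(|\nu_i|-\tau)_+,\qquad|f_i|\ge(|\mu_i|-2\tau)_+-(|\nu_i|-\tau)_+ .
$$

Let $n_t$ be the number of indices with $\sqrt s|X_i|>4\tau$. For these indices $|\mu_i|\ge3\tau$. By (11), $\|f\|\ge\tau\sqrt{n_t}-\eta^2D$, and when $f\neq0$,

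$$
\frac{f\cdot\mu}{\|f\|}\ge\|f\|-\eta^2D\ge\tau\sqrt{n_t}-2\eta^2D .
$$

The ratio $\tau^2\,\mathbb En_t/D^2$ depends only on $s$. It tends to infinity as $s\to0$, because $\kappa=\infty$. Given a constant $b>1$, choose $\bar s$ so that this ratio is at least $2b^2$.

By Chebyshev's inequality, $n_t\ge\mathbb En_t/2$ except with probability $4/\mathbb En_t$. The sum of these probabilities over $t$ tends to zero, by dominated convergence and the geometric bound behind (10). We obtain $q_{k+2}\ge(b-1)^2s$. Since $\sigma(q)\ge q/C$, a large $b$ gives (9).

### D. Inference with critical tails: $0<\kappa<\infty$

Let $M(x)=\mathbb E[U^2;|U|>x]$. For finite $\kappa$, integration by parts gives $M(x)=(2\kappa+o(1))x^{-2}\log x$. Thus, for fixed $b>0$ and $s\to0$,

$$
N\bar\pi\Big(\frac{b\tau}{\sqrt s}\Big)=\frac{\kappa+o(1)}{8b^4}\,\frac{D^2}{\tau^2},\qquad M\Big(\frac{b\tau}{\sqrt s}\Big)=\frac{\kappa+o(1)}{4b^2}\,s .\tag{12}
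$$

Let $B=\{i:(1+4\eta)\tau<\sqrt s|X_i|\le\tau/\eta\}$, a subset of $H$. The variance of $|H|$ is at most its mean. The variance of $s\|X_B\|^2$ is at most $\tau^2/\eta^2$ times its mean. For small $\bar s$, (12) and Chebyshev's inequality give

$$
|H|\le\eta^4D^2,\qquad\|\mu_B\|^2\ge(1-10\eta)\frac\kappa4D^2,\tag{13}
$$

except with probability $C_\eta\tau^2/D^2$. By (10), these probabilities sum to at most $\varepsilon$ if $A$ is large. In particular $\|\nu_H\|\le2\eta^2D$.

Let $S=\{i:|Y_i|>(1+2\eta)\tau\}$. We query $Y$ and $Y_S$. The span then contains the orthogonal vectors $Y_S$ and $Y_{S^c}$, whose squared overlaps with $u$ add up.

*Entries above the threshold.* If $i\in S\setminus H$, then $|\mu_i|\le\eta\tau$ and $|\nu_i|>(1+\eta)\tau$. Hence $|\nu_i|\le\frac2\eta(|\nu_i|-\tau)$, and (11) gives $\|\nu_S\|\le4\eta D$.

If $i\in B\setminus S$, then $|\mu_i|\ge(1+3\eta)\tau$ and $|Y_i|\le(1+2\eta)\tau$. Hence $|\mu_i|\le\frac2\eta|\nu_i|$, and $\|\mu_{B\setminus S}\|\le4\eta D$. It follows that

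$$
\frac{Y_S\cdot\mu}{\|Y_S\|}\ge\|Y_S\|-\|\nu_S\|\ge\|\mu_S\|-8\eta D\ge\|\mu_B\|-12\eta D .\tag{14}
$$

By (13), the direction of $Y_S$ has squared overlap at least $(\kappa/4-C\eta)s$.

*Entries below the threshold.* If $\|\mu_S\|>\eta\|\mu\|$, then (14) gives $q_{k+2}\ge\eta^2/4$, which implies (9) for small $\bar s$. Otherwise, by (11),

$$
Y_{S^c}\cdot u\ge\|\mu\|-|\nu\cdot u|-\|\mu_S\|-\|\nu_S\|\ge(1-2\eta)\|\mu\|,
$$

while $\|Y_{S^c}\|\le\|\mu\|+\|\nu\|\le(1+\eta)\sqrt N$. The direction of $Y_{S^c}$ then has squared overlap at least $(1-7\eta)s$.

Adding the two contributions,

$$
q_{k+2}\ge\big(1+\kappa/4-C\eta\big)s .
$$

Now $\sigma(q)\sim q\,r_c/r$ as $q\to0$, and $(1+\kappa/4)r_c/r>1$. For small $\eta$ and $\bar s$ we obtain (9). This completes the proof of Proposition 2. ∎

### E. Choice of the seed

If $\kappa=\infty$, then $N\bar\pi\big((bN\log N)^{1/4}\big)\to\infty$ for every $b>0$. Hence $\max_iu_i^2\big/\sqrt{\log N/N}\to\infty$ in probability, and one of the $N$ coordinate vectors is a valid seed.

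If $0<\kappa<\infty$, fix an integer $m$ and let $x_N^4=\kappa N\log N/(8m)$. The number of entries with $|X_i|>x_N$ is binomial, with mean tending to $2m$. It is at least $m$ with probability at least $1-2/m-o(1)$. Let $v_1$ equal $\operatorname{sign}(X_i)/\sqrt m$ on $m$ of these entries, and zero elsewhere. Then

$$
q_1\ge(1-o(1))\sqrt{\frac{\kappa m\log N}{8N}} .
$$

For large $m$ this is a valid seed, and there are at most $(2N)^m$ candidates.

The algorithm runs every candidate seed through the procedure above and through Lemma 3. Among the resulting estimates it keeps the one maximizing $\theta\,\xi^\top\hat{\mathbf C}^{(0)}\xi$. Block 0 is independent of these polynomially many estimates. By chi-square concentration, $\xi^\top\hat{\mathbf C}^{(0)}\xi=1+\theta(\xi\cdot u)^2+o(1)$ for all of them at once. The selection therefore loses only $o(1)$.

Each run costs $N^2(\log N)^{O(1)}$ operations. It uses $o(N)$ raw samples and at most $K$ products with $\hat{\mathbf C}$. The selected run is named by $O(\log N)$ bits, so the algorithm is frugal.

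If $\bar\pi(x)\ge x^{-\alpha}$ with $\alpha<4$, then $\max_iu_i^2\ge N^{-1/2+\delta}$ for some $\delta>0$, with probability $1-o(1)$. The numbers $(\hat{\mathbf C}^{(0)}_{ii}-1)/\theta$ estimate all the $u_i^2$ within $O(\sqrt{\omega\log N/N})$. The largest of them gives a valid seed, and one run suffices.

This proves Theorem 1(a), except for the assertion $q_->0$, which is obtained in Section V-B.

## V. Results above the threshold

### A. Obstruction for frugal algorithms

We prove the first assertion of Theorem 1(b). Assumption (2) is not needed here. It suffices to show that $\mathbb P((\xi\cdot u)^2>\bar q)\to0$ for each $\bar q\in(0,1)$ with $F(\bar q)<\bar q$. Choose $s>\sigma(\bar q)$ with $\psi(s)<\bar q$.

Let $K=o(N)$ now be the budget of the algorithm, and let $W$ be formed from all but the first $K$ samples. We may assume that products are taken with $W$ and that the queries are orthonormal. By querying the output, we may also assume $(\xi\cdot u)^2\le q_K$.

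Fix the macroscopic positions, and let $X'$ be the rest of $X$. For a small $\varepsilon>0$, choose $x_0$ with $M(x_0)\le\varepsilon^2/2$. The event

$$
\Omega=\Big\{\big|\|X\|^2/N-1\big|\le\varepsilon,\quad\sum_i(X'_i)^2\,\mathbf 1\{|X'_i|>x_0\}\le\varepsilon^2N\Big\}
$$

has probability $1-o(1)$. We show that, uniformly over deterministic algorithms without advice,

$$
\mathbb P(\Omega,\ q_K>\bar q)\le e^{-c_0N}\tag{15}
$$

for some $c_0>0$. Conditioning on the random choices and summing over the $2^K$ advice strings then finishes the proof.

*Discretization.* By Lemma 1, we may impose $\rho_j^2\le(1+\varepsilon)\lambda_jT$ for all $j$, at an exponentially small cost. Let $k$ be the index with $q_k\le\bar q<q_{k+1}$. For $j\le k$, set

$$
\ell_j=\log\lambda_j,\qquad m_j=\theta_ja_j\sqrt N/\|X\| .
$$

Round these numbers toward zero to multiples $\hat\ell_j,\hat m_j$ of $N^{-1/2}$. On $\Omega$ we have $\sum_j|\ell_j|\le|\log\gamma|$ and $\sum_jm_j^2\le C$. By counting lattice points in a ball, the rounded sequences take at most $(CN/K)^K=e^{o(N)}$ values. It therefore suffices to bound the probability of the event $\mathcal E$ on which the conditions above hold up to step $k$, for one given $k$ and one given rounded sequence.

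*Change of measure.* Define a reference law $\mathbb Q$ as follows. The law of $X$ is unchanged. The first $K$ samples are $\mathcal N(0,I)$. For $j\le k$,

$$
\rho_j^2\sim e^{\hat\ell_j}\chi^2_{n-j+1},\qquad z_j=Q_j(\hat b_jX+g_j),\qquad\hat b_j=\rho_j\hat m_j/\sqrt N,
$$

with all $\rho_j$ and $g_j$ independent. The algorithm chooses its queries from these answers by its usual rule.

Fix $p>1$ with $(p-1)\gamma<p$. Under $\mathcal N(0,1)$, the $p$-th moment of the likelihood ratio of $\mathcal N(0,t)$ is

$$
t^{(1-p)/2}\big(p-(p-1)t\big)^{-1/2}.
$$

This is bounded for $t$ between 1 and $\gamma$, and remains bounded after a bounded shift of the mean. It equals $1+O((t-1)^2)$ near $t=1$.

The density $d\mathbb P/d\mathbb Q$ is a product of at most $3K$ conditional likelihood ratios. Under the conditions defining $\mathcal E$, the scales of $\rho_j^2$ differ by a factor $1+O(N^{-1/2})$, and the means of $z_j$ differ by $O(1)$ in norm. The covariances of $z_j$, and those of the raw samples, differ in one direction, by a factor between 1 and $\gamma$. Each of these conditions is determined before the corresponding variable is drawn. Every factor, multiplied by the indicator of its conditions, thus has conditional $p$-th moment at most $C$. Hölder's inequality gives

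$$
\mathbb P(\mathcal E)\le C^K\,\mathbb Q(\mathcal E)^{1-1/p}.\tag{16}
$$

*Reduction to the scalar channel.* On $\mathcal E$, (4) gives $\|\hat b\|^2\le(1+C\varepsilon)\sigma(\bar q)\le s$ for small $\varepsilon$. Under $\mathbb Q$, condition on values of the $\rho_j$ for which $\|\hat b\|^2\le s$.

The vectors $\hat b_jX+g_j$ can then be simulated from $Y=\sqrt sX+g$, with $g$ standard Gaussian. It suffices to add to $(\hat b_jY_i/\sqrt s)_j$ an independent Gaussian vector of covariance $I-\hat b\hat b^\top/s$, for each $i$. Thus $v_1,\dots,v_{k+1}$ are functions of $Y$ and of independent variables.

Let $\Pi$ be the projector onto the span of their restrictions to the non-macroscopic coordinates. Then

$$
\|X\|^2q_{k+1}\le wN+\|\Pi X'\|^2 .
$$

Write $X'$ as a sum of three vectors.

- The first consists of the entries larger than $x_0$ in absolute value. On $\Omega$ its norm is at most $\varepsilon\sqrt N$.
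- The second has entries $\mathbb E[X'_i\mathbf 1\{|X'_i|\le x_0\}\mid Y_i]$, which are independent and bounded. By Hoeffding's inequality, its norm is at most $\sqrt N(\sqrt{\psi(s)-w}+2\varepsilon)$, except with exponentially small probability.
- The remainder has bounded entries, which are independent and centered given $Y$. By Hoeffding's inequality and a net of size $5^K$ in the range of $\Pi$, its projection has norm at most $\varepsilon\sqrt N$, except with exponentially small probability.

These bounds give $q_{k+1}\le\psi(s)+C\varepsilon<\bar q$. Hence $\mathbb Q(\mathcal E)$ is exponentially small, and (16) yields (15). ∎

### B. Location of the transition

We first check that $q_->0$ when $r<r_a$. If $w>0$, then $F\ge w$ and the claim is clear. If $w=0$, take $r<r'<r_a$. At noise level $r'$, Section IV and Lemma 2 give a frugal algorithm that reaches a fixed positive overlap with probability at least $1/2$. By Section V-A, $q_+(r')>0$. Then (3) gives $q_-(r)>0$.

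The next lemma shows that $F(q)<q$ for all small $q>0$ when $r>r_a$. Thus $q_+=0$, and the proof of Theorem 1 is complete.

**Lemma 4.** *If $\kappa<\infty$, then $\limsup_{s\to0}\psi(s)/s\le1+\kappa/4$.*

*Proof.* Fix a small $\eta>0$. Let $\tau=2\sqrt{\log(1/s)}$, $x_s=(1-2\eta)\tau/\sqrt s$ and $\Lambda=e^{\sqrt sUy-sU^2/2}$. Define

$$
h_0(y)=\mathbb E[\Lambda;\,|U|\le x_s],\qquad h_1(y)=\mathbb E[U\Lambda;\,|U|\le s^{-1/2}],\qquad h_2(y)=\mathbb E[U\Lambda;\,s^{-1/2}<|U|\le x_s].
$$

Revealing $U$ whenever $|U|>x_s$ can only increase the second moment of the conditional mean. Hence

$$
\psi(s)\le M(x_s)+\mathbb E\,\frac{(h_1(Z)+h_2(Z))^2}{h_0(Z)}.\tag{17}
$$

The law of $U$ dominates centered measures with bounded support and mass arbitrarily close to one. To obtain them, truncate and then slightly reduce the weight of one half-line. Jensen's inequality for these measures gives $\inf_yh_0(y)\ge1-o(1)$.

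Let $U'$ be an independent copy of $U$. Since $\mathbb EU=0$ and $\mathbb E|U|^3<\infty$, expanding the exponential gives

$$
\mathbb E\,h_1(Z)^2=\mathbb E\big[UU'e^{sUU'};\ |U|,|U'|\le s^{-1/2}\big]\le s+O(s^2).
$$

Let $p_s=\bar\pi(s^{-1/2})=O(s^2\tau^2)$, so that $\mathbb E|h_2(Z)|\le x_sp_s$. For $|y|\le(1-\eta)\tau$, the bound $\Lambda\le e^{y^2/2}$ gives $|h_2|/h_0\le2x_sp_s\,s^{-2(1-\eta)^2}$. For the other $y$ we use $|h_2|/h_0\le x_s$, together with

$$
\mathbb E\big[|h_2(Z)|;\ |Z|>(1-\eta)\tau\big]\le x_sp_s\,\mathbb P(|Z|>\eta\tau)\le2x_sp_s\,s^{2\eta^2}.
$$

Since $x_s^2p_s=O(s\tau^4)$, it follows that $\mathbb E[h_2^2/h_0]=o(s)$. By (12) and (17),

$$
\psi(s)\le\Big(1+\frac{\kappa}{4(1-2\eta)^2}+o(1)\Big)s .
$$

Let $\eta\to0$. ∎

### C. Low-degree polynomials when the fourth moment is finite

The bound of [10] for sub-Gaussian priors extends to all priors with a finite fourth moment. It concerns detection, and gives a second kind of evidence that the barrier stays at $r_c$ for these priors.

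**Proposition 3.** *Let $w=0$, $\mathbb EU^4<\infty$, $r>r_c$ and $\ell=o(N)$. There is an event $\Omega'$, depending only on $X$ and of probability $1-o(1)$, such that for large $N$ every polynomial $f$ of degree at most $2\ell$ in the samples satisfies*

$$
\mathbb E[f\mid\Omega']^2\le C\,\mathbb E_0[f^2].
$$

*Here $\mathbb E_0$ refers to the model without a spike.*

*Proof.* By the Hermite expansion of [10], the best constant is $\mathbb E\,\phi_\ell\big(\theta^2(u\cdot\tilde u)^2\big)$. Here $u,\tilde u$ are independent draws from the conditioned prior, and $\phi_\ell$ is the Taylor polynomial of degree $\ell$ of $(1-x)^{-T/2}$.

Take $\Omega'=\{\|X\|^2\ge(1-\eta)N,\ \sum_iX_i^4\le C_4N\}$, with $C_4=2\,\mathbb EU^4$ and $\eta$ small. Let $\Xi_i=X_i\tilde X_i$ and $O=\frac1N\sum_i\Xi_i$. Fix $0<t\le t_0$, with $t_0$ small depending on $\eta$, and let $\mathcal I=\{i:|\Xi_i|>\eta/t\}$.

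If both vectors lie in $\Omega'$, then $|\sum_{\mathcal I}\Xi_i|\le\sqrt{C_4N|\mathcal I|}$. This exceeds $\eta Nt$ only if $|\mathcal I|\ge m:=\eta^2Nt^2/C_4$. The variable $|\mathcal I|$ is binomial with mean at most $C_\eta Nt^4$. That event therefore has probability at most $(C_\eta t^2)^m\le e^{-Nt^2}$.

The truncated variables $\bar\Xi_i=\Xi_i\mathbf 1\{i\notin\mathcal I\}$ have mean $O_\eta(t^3)$. Thus $\mathbb Ee^{\pm t\bar\Xi_i}\le e^{(1+2\eta)t^2/2}$, and Chernoff's bound gives

$$
\mathbb P\big(|O|\ge t;\ X,\tilde X\in\Omega'\big)\le3e^{-(1-4\eta)Nt^2/2}.
$$

On $|O|\le t_0$ we have $\phi_\ell\le\exp\big((1+3\eta)T\theta^2O^2/2\big)$. The contribution of this region is bounded once $(1+3\eta)r_c/r<1-4\eta$.

The region $|O|>t_0$ has exponentially small probability. For every fixed $x_1\in(0,1)$ we have $\phi_\ell(\theta^2)\le\max(1,\theta^2/x_1)^\ell(1-x_1)^{-T/2}$. Hence $\phi_\ell(\theta^2)=e^{o(N)}$, and this region contributes $o(1)$. ∎

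## VI. Conclusion

Under the tail assumption (2), knowledge of large entries allows polynomial-time recovery beyond the spectral threshold as soon as the inverse participation ratio reaches the order $\log^2N/N$. This is far below the finite ratio assumed in [1], and only logarithmically above its smallest possible value $1/N$.

For macroscopic entries, Theorem 1 gives recovery at every noise level. The finite noise level $r_d$ found in [1] is therefore not a limit on inference. It does not limit the global maximizer of $\xi^\top\hat{\mathbf C}\xi+S\sum_i\xi_i^4$ on the sphere either. Indeed, for $u=e_1$ and $\gamma>1$, the value at $e_1$ is $\gamma+S+o(1)$. Any better vector has $\max_i\xi_i^2\ge1-\|\hat{\mathbf C}\|/S$, so it lies within $O(S^{-1/2})$ of some $\pm e_j$. For $j\neq1$ its value is at most $1+S+O(S^{-1/2})+o(1)$. The maximizer is thus aligned with $u$ for all large $S$.

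Several questions remain. The point $r=r_a$ and tails for which the limit (2) does not exist are not covered by our algorithm. For $0<\kappa<\infty$, we do not know whether a polynomial of fixed degree suffices for a success probability tending to one. Finally, it would be useful to extend the cascade to discrete variables, such as the amino-acid data that motivated [1].
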